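\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{Learning Sparse Optimal Feedback Operators\\ from Logarithmically Many Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial feedback law can be trained by minimizing its closed loop cost on finitely many initial conditions, with an $\ell_1$ penalty on its monomial coefficients. The number of initial conditions which this method needs in dimension $d$ is analyzed. The controls are assumed to act on individual coordinates, and the value function to be of class $C^{1,1}$ and bounded by a multiple of the running cost. Suppose that the optimal feedback is robustly stabilizing and that each of its components is a polynomial of degree less than $k$ in $s$ unknown variables. Then $(2+s/k)^{Ck}\log d$ random initial conditions suffice to recover it uniformly on a cube, for a small penalty, a long horizon, and any dictionary which contains it. An example shows that $e^{ck}\log d$ initial conditions can be necessary. The upper bound follows from an oracle inequality, which also covers approximately sparse power series. For fully actuated sparse polynomial networks with sufficiently cheap control, all hypotheses are verified from the data. There, after restriction to a convex set of stabilizing laws, $O(\log d)$ trajectories make every stationary point optimal up to a prescribed cost per site, and polynomially many gradient evaluations reach this accuracy.
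\end{abstract}

\noindent\textbf{Keywords:} Optimal feedback control, generalization, sample complexity, sparse polynomials, compressed sensing.

\section{Introduction}

An optimal feedback law for a nonlinear system is determined by a Hamilton-Jacobi-Bellman (HJB) equation on the state space, and in high dimension this equation cannot be solved on a grid. The alternatives include polynomial Galerkin methods \cite{KK}, tensor decompositions \cite{DKK}, regression on open loop data \cite{AKK,NGK}, and adaptive selection of bases and data \cite{HKZ}. A further approach dispenses with both the HJB equation and precomputed controls. It minimizes the cost of a parametrized feedback along its own trajectories \cite{KW,KVW,KV1,DD}.

Kunisch, V\'asquez-Varas and Walter \cite{KVW} combine this approach with monomials and an $\ell_1$ penalty. In one of their experiments five initial conditions in dimension $40$ select $58$ out of $650$ monomials, and the resulting feedback is accurate on the test set. The available theory does not account for this. Convergence is proved in \cite{KVW} along the training trajectories, and stability in tubes around them is derived from a stability hypothesis on the learned feedback. The later results \cite{KV2,KV3} allow non-smooth value functions, but they average over a continuum of initial conditions. Statistical bounds such as \cite{PAC} concern the expected cost of a controller. To our knowledge it was not known how many trajectories are needed for the learned feedback to approximate the optimal one at \emph{every} state.

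In this work we show that for sparse feedback laws the answer is logarithmic in the dimension $d$. We assume throughout that the controls act on individual coordinates, that the value function is $C^{1,1}$ and bounded by a multiple of the running cost, and that the initial conditions are drawn uniformly from a cube. Our results are the following.
\begin{itemize}
\item Theorem \ref{OracleTheo} is an oracle inequality for the learning problem of \cite{KVW}. It requires $(2+s/k)^{Ck}\log d$ initial conditions, where $k$ bounds the degree of the sparse model and $s$ the number of variables per control. This number depends neither on the dynamics, nor on the number of controls, nor on the size of the dictionary.
\item Theorem \ref{GenTheo} deduces stability and near optimality from every initial state of the cube. Here the optimal feedback has to be robustly stabilizing and given by an approximately sparse, absolutely convergent power series. If the sparsity defect is small only for each control separately, one reweighted problem per control is solved on the same training set. No smallness of the nonlinearity is assumed.
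\item Theorem \ref{LowerTheo} shows that, for this method, the factor $\log d$ and the exponential dependence on $k$ are both necessary.
\item Theorem \ref{NetTheo} concerns fully actuated sparse polynomial networks with sufficiently cheap control, and its hypotheses involve only the data. On a convex set of stabilizing laws every stationary point is nearly optimal per site. For fixed accuracy, the size of the dictionary and the number of gradient evaluations are polynomial in $d$, and $O(d)$ monomials need to be kept.
\end{itemize}

Our arguments build on compressed sensing, in particular on the passage from a null space property to instance optimality \cite{CDD}. Sparse recovery is well understood for orthonormal polynomials \cite{RW}, also from gradient data \cite{AS}, and for regression models of low order \cite{KG}. Schaeffer, Tran and Ward \cite{STW} identify sparse dynamics from short pieces of randomly started trajectories, and we also rely on such pieces. Two difficulties are particular to the present problem. First, there are no labels, and the points at which the feedback is tested are generated by the feedback itself. Second, the penalty is taken in the monomial basis, which is highly coherent when all degrees are admitted. We prove that it nevertheless satisfies a null space property, uniformly in the degree, which persists when the sample points move.

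The paper is organized as follows. Section \ref{ProblemSec} describes the control problem and Section \ref{LearningSec} the learning problem. The generalization results are stated in Section \ref{GenSec}. The null space property is proved in Section \ref{SamplingSec}. Section \ref{NetSec} treats stationary points and an algorithm for networks. The proofs of the four theorems are collected in the Appendix.

We use the following notation. The Euclidean norm is $|\cdot|$, the $\ell_p$ norm is $|\cdot|_p$, and $|\cdot|_{Lip}$ is the Euclidean Lipschitz constant on the computational domain. For $\alpha\in\N^d$ we write $y^\alpha=\prod_j y_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. The canonical vectors are $e_j$, and $\theta_S$ is the restriction of a coefficient vector to an index set $S$. Two numbers $0<q<q_1<1$ are fixed, and
$$Q=[-q,q]^d,\qquad Q_1=[-q_1,q_1]^d,\qquad d\ge2 .$$
Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $q$ and $q_1$.

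\section{Statement of the Problem}\label{ProblemSec}

After scaling, the computational domain is $\Omega=(-1,1)^d$. We consider
\begin{equation}\label{Control}
\min_u\ J(u,y_0)=\int_0^\infty\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,\qquad y'=f(y)+Bu,\quad y(0)=y_0,\quad y(t)\in\Ob .
\end{equation}
Here $f$ is Lipschitz and $\ell\ge0$ is continuous on $\Ob$, $f(0)=0$, $\ell(0)=0$, $\beta>0$, and $B=(e_1,\dots,e_m)$ with $m\le d$. Up to the order of the variables, three of the four examples of \cite{KVW} have such a control matrix. Our standing hypothesis is the following.
\begin{itemize}
\item[(H)] There are $V\in C^{1,1}(\Ob)$ and $\kappa>0$ such that
$$\ell+f\cdot\nabla V-\frac1{2\beta}|B^\top\nabla V|^2=0\quad\text{and}\quad 0\le V\le\kappa\,\ell\qquad\text{on }\Ob .$$
\end{itemize}
This holds, for instance, if the unconstrained value function is $C^{1,1}$, as in \cite{KVW}, and $\ell$ dominates a positive multiple of $|y|^2$.

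Set $u^*=-\frac1\beta B^\top\nabla V$. Completing the square shows that along every trajectory in $\Ob$
\begin{equation}\label{Verif}
\frac{d}{dt}V(y)+\ell(y)+\frac\beta2|u|^2=\frac\beta2|u-u^*(y)|^2 .
\end{equation}
If the cost is finite, then $\liminf_{t\to\infty}V(y(t))=0$ by (H), and hence
\begin{equation}\label{Excess}
J(u,y_0)=V(y_0)+\frac\beta2\int_0^\infty|u-u^*(y)|^2dt .
\end{equation}
Thus $u^*$ is optimal for \eqref{Control}, with cost $V(y_0)$, whenever its trajectory stays in $\Ob$. Optimality is always understood in this sense. For a feedback $u$ we denote its closed loop cost by $J(u,y_0)$ as well.

To pass from errors in the feedback to closed loop behavior we use a stability margin.
\begin{itemize}
\item[(R)] There are $\varrho>0$ and $M\ge1$ with the following property. On any interval $[0,t_1]$, every solution of
$$y'=f(y)+B\big(u^*(y)+e(t)\big),\qquad y(0)\in Q,\qquad |e(t)|_\infty\le\varrho\,|y(t)|_\infty,$$
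stays in the interior of $Q_1$ and satisfies $|y(t)|_\infty\le Me^{-t/M}|y(0)|_\infty$.
\end{itemize}
This is a condition on the optimal feedback only. It will be mentioned whenever it is used.

\section{Polynomial Learning Problem}\label{LearningSec}

For $\alpha\in\N^d$ let $a(\alpha)=\alpha_1+\dots+\alpha_m$, and set
$$\A=\{\alpha\in\N^d:\ |\alpha|\ge2,\ a(\alpha)\ge1\}.$$
Monomials with $a(\alpha)=0$ do not affect the feedback and are discarded, as in \cite[Section 5]{KVW}. A \emph{dictionary} is a finite set $\Lambda\subset\A$, for example the part of $\A$ in a total degree set or in a hyperbolic cross. For $\theta\in\R^\Lambda$, or more generally $\theta\in\ell_1(\A)$, we put
$$v_\theta=\sum_\alpha\theta_\alpha y^\alpha,\qquad u_\theta=-\frac1\beta B^\top\nabla v_\theta .$$

The training set $y_0^1,\dots,y_0^I$ is drawn independently and uniformly from $Q$. For $T\in(0,\infty]$ let
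$$\J_T(\theta)=\frac1I\sum_{i=1}^I\int_0^T\Big(\ell(y^i)+\frac\beta2|u_\theta(y^i)|^2\Big)dt,\qquad (y^i)'=f(y^i)+Bu_\theta(y^i),\quad y^i(0)=y_0^i,$$
with $\J_T(\theta)=\infty$ if a trajectory leaves $\Ob$. Given weights $w\in(0,1]^m$, one for each control, we define
$$|\theta|_w=\sum_{j=1}^m w_j\sum_\alpha\frac{\alpha_j}{a(\alpha)}|\theta_\alpha| .$$
The learning problem is
\begin{equation}\label{Learn}
\min_{\theta\in\R^\Lambda}\ \J_T(\theta)+\gamma|\theta|_w,\qquad\gamma>0 .
\end{equation}
In the \emph{unweighted} case $w=(1,\dots,1)$ we have $|\theta|_w=|\theta|_1$. Then \eqref{Learn} is the problem of \cite{KVW} with a pure $\ell_1$ penalty. For the existence of solutions see \cite[Theorem 1]{KVW}.

\begin{defi}
A set $S\subset\A$ is \emph{$(s,k)$-sparse} if $|\alpha|\le k$ on $S$ and if, for each $j\le m$, the functions $\partial_jy^\alpha$ with $\alpha\in S$ depend altogether on at most $s$ variables. The \emph{sparsity defect} of $\theta$ is
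$$\sigma_w(\theta)=\min\big\{|\theta-\theta_S|_w:\ S\text{ is $(s,k)$-sparse}\big\}.$$
\end{defi}

The $s$ variables may differ from one control to another, so that $S$ can have a number of elements proportional to $d$. They are not known to problem \eqref{Learn}.

The performance of $\theta$ on the training set is measured by
\begin{equation}\label{DeltaDef}
\Delta(\theta)=\J_T(\theta)-\big(1-e^{-T/\kappa}\big)\bar V,\qquad \bar V=\frac1I\sum_{i=1}^IV(y_0^i).
\end{equation}
For $T=\infty$ this is the excess training cost.

We record an elementary estimate. On $Q_1$ we have $\sum_i|\partial_i\partial_jy^\alpha|\le\alpha_j(|\alpha|-1)q_1^{|\alpha|-2}$. Hence, for $x,y\in Q_1$ and $j\le d$,
\begin{equation}\label{Lip}
|\partial_jv_\theta(x)-\partial_jv_\theta(y)|\le C|x-y|_\infty\sum_\alpha\frac{\alpha_j}{|\alpha|}|\theta_\alpha| .
\end{equation}
Summing over $j\le d$ gives the bound $C|x-y|_\infty|\theta|_1$. Summing over $j\le m$ with weights $w_j$ gives $C|x-y|_\infty|\theta|_w$.

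\section{Generalization}\label{GenSec}

For integers $s\ge1$ and $k\ge2$ we set
$$K=(2+s/k)^{C_0k},$$
where $C_0$ is a sufficiently large constant depending only on $q$ and $q_1$. The size of the data enters through
$$L(\theta)=1+\max_{\Ob}|f|_\infty+|f|_{Lip}+\frac1\beta\Big(|\nabla V|_{Lip}+\frac{1+|\theta|_1}{\min_jw_j}\Big).$$

\begin{theo}\label{OracleTheo}
Let $\delta\in(0,1)$ and $I\ge K\log(d/\delta)$. With probability at least $1-\delta$ the following holds simultaneously for all problems satisfying {\rm(H)}, all dictionaries, all weights, all $\gamma>0$ and all $T\in[\kappa+1,\infty]$. If $\theta^\circ\in\R^\Lambda$ satisfies $\Delta(\theta^\circ)\le\gamma$, then every solution $\hat\theta$ of \eqref{Learn} satisfies
\begin{equation}\label{Oracle}
|\hat\theta-\theta^\circ|_w\le C\Big(\sigma_w(\theta^\circ)+\frac{\Delta(\theta^\circ)}{\gamma}+K\beta L(\theta^\circ)\,m\,\gamma\Big).
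\end{equation}
The same is true of every $\hat\theta\in\R^\Lambda$ whose objective value is at most that of $\theta^\circ$.
\end{theo}

Although \eqref{Learn} involves trajectories on a long horizon, \eqref{Oracle} is linear in the Lipschitz constants. No factor of the form $e^{LT}$ appears.

We now suppose that $u^*=u_{\theta^*}$ on $\Omega$ for some $\theta^*\in\ell_1(\A)$, that is, that the optimal feedback has finite penalty. The effect of truncating its series at degree $n$ is measured by
$$\zeta_n=\frac{|\theta^*|_1}{\beta}\max_{i>n}\ i\,q_1^{\,i-2}.$$
For a tolerance $\varepsilon\in(0,1)$ we take a dictionary which contains all $\alpha\in\A$ with $|\alpha|\le n$, where $n\ge k$. We take $T\ge\kappa+1$ and require
\begin{equation}\label{Param}
\gamma\le\frac{\varepsilon}{K\beta L(\theta^*)m},\qquad \zeta_n\le\varrho,\qquad \beta M^3\zeta_n^2+e^{-T/\kappa}\max_QV\le\gamma^2 .
\end{equation}
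Thus $1/\gamma$ can be chosen polynomial in the constants of the problem, and $n$ and $T/\kappa$ logarithmic in them.

\begin{theo}\label{GenTheo}
Assume {\rm(H)}, {\rm(R)} and $u^*=u_{\theta^*}$ with $\theta^*\in\ell_1(\A)$. Let the parameters be as in \eqref{Param} for the weights in use. On the event of Theorem \ref{OracleTheo} the following holds.
\begin{itemize}
\item[(a)] Suppose that $|\theta^*-\theta^*_S|_1\le\varepsilon$ for an $(s,k)$-sparse set $S$. Let $\hat\theta$ solve the unweighted problem \eqref{Learn}, and let $\hat u=u_{\hat\theta}$. Then
$$|\hat u(y)-u^*(y)|_1\le C\beta^{-1}\varepsilon\,|y|_\infty\qquad\text{for all }y\in Q_1 .$$
\item[(b)] Suppose only that for each $j\le m$ there is an $(s,k)$-sparse set $S_j$ with
\begin{equation}\label{ChannelTail}
\sum_{\alpha\notin S_j,\ \alpha_j>0}|\theta^*_\alpha|\le\varepsilon .
\end{equation}
Let $\hat\theta^j$ solve \eqref{Learn} with $w_j=1$ and $w_i=\varepsilon/(1+|\theta^*|_1)$ for $i\ne j$. Let $\hat u_j$ be the $j$-th component of $u_{\hat\theta^j}$. Then
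$$|\hat u(y)-u^*(y)|_\infty\le C\beta^{-1}\varepsilon\,|y|_\infty\qquad\text{for all }y\in Q_1 .$$
\end{itemize}
If moreover $C\varepsilon\le\beta\varrho$, then for every $y_0\in Q$ the closed loop trajectory of $\hat u$ satisfies $|y(t)|_\infty\le Me^{-t/M}|y_0|_\infty$. In case {\rm(a)} we have
$$0\le J(\hat u,y_0)-V(y_0)\le C\beta^{-1}M^3\varepsilon^2|y_0|_\infty^2,$$
and in case {\rm(b)} this holds with an additional factor $m$ on the right.
\end{theo}

\begin{rem}
Condition \eqref{ChannelTail} says that each control is sensitive mainly to a few variables. It is a coefficientwise form of the decaying sensitivity assumption of \cite{SSGK}. In Section \ref{NetSec} we verify it for a class of networks, with $s$ and $k$ independent of $d$. Solving one $\ell_1$ problem per control is modelled on neighborhood selection \cite{MB}.
\end{rem}

The proof of Theorem \ref{OracleTheo} uses only a short initial piece of each trajectory. The next result shows that in general the remaining part cannot replace additional initial conditions, however small $\gamma$ is.

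\begin{theo}\label{LowerTheo}
For every $k\ge k_0(q)$ there are $\varepsilon_0>0$ and, in each dimension $d$, a problem with $m=1$ and
$$u^*(y)=-y_1-\tfrac12y_1^{k-1}$$
which satisfies {\rm(H)} and {\rm(R)} with $\kappa=M=2$ and $\varrho=1/2$, and which has the following property. If $I\le q^{-k/2}\log d$, then with probability tending to one as $d\to\infty$ every solution $\hat\theta$ of the unweighted problem \eqref{Learn} satisfies
$$\max_Q|u_{\hat\theta}-u^*|\ge\varepsilon_0 .$$
This holds simultaneously for all dictionaries containing the elements of $\A$ of degree two, all $\gamma>0$, and all $T\in[3,\infty]$ with $e^{-T/2}\max_QV\le\gamma/(8k)$.
\end{theo}

For these problems $s=1$. For a fixed confidence level, the required number of trajectories therefore lies between $e^{ck}\log d$ and $e^{Ck}\log d$.

\section{Sampling the Monomial Basis}\label{SamplingSec}

In high dimension, monomials of different degrees can imitate each other. By the law of large numbers,
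$$y_2\Big(1-\frac{3}{q^2(d-2)}\sum_{i=3}^dy_i^2\Big)$$
is of order $d^{-1/2}$ at a typical point of $Q$, while its coefficients have bounded $\ell_1$ norm. A small sample thus cannot determine the coefficient of $y_2$. Here, however, the imitation has a larger $\ell_1$ norm than the original. We show that this is always so.

Set $c_0=(1-q^2)/8$ and $x_0=(1-q)/2$. Choose an integer $N$ with $k\le N\le Ck$ such that
\begin{equation}\label{NChoice}
(1+i)\,q^{i/2}(qx_0)^{-k}\le c_0/2\qquad\text{for all }i>N,
\end{equation}
and put
$$M_0=(qx_0)^{-k}q^{-N/2},\qquad H=3^NM_0\binom{s+N}{N}.$$
Since $\binom{s+N}{N}\le(e(1+s/k))^N$, we have $1\le H\le(2+s/k)^{Ck}$. For $C_0$ large, $K$ therefore exceeds any fixed multiple of $NH^3$.

\begin{prop}\label{NSP}
Let $I\ge K\log(d/\delta)$. With probability at least $1-\delta$, for all weights $w$, all $(s,k)$-sparse sets $S$ and all finitely supported $\eta\in\R^\A$,
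\begin{equation}\label{NSPIneq}
|\eta_S|_w\le q^2|\eta-\eta_S|_w+c_0|\eta|_w+\frac HI\sum_{i=1}^I\sum_{j=1}^mw_j\,|\partial_jv_\eta(y_0^i)| .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1.} The Legendre polynomials satisfy $|P_n|\le1$ on $[-1,1]$, have mean square $1/(2n+1)$ there, and obey
$$(2n+1)xP_n=(n+1)P_{n+1}+nP_{n-1}.$$
By this recurrence each power $x^n$ is a convex combination of Legendre polynomials. Let $p_n$ be the value at $x_0$ of the polynomial obtained from $P_n$ by replacing each coefficient by its modulus. Then $p_0=1$, $p_1=x_0$ and $p_{n+1}\le2x_0p_n+p_{n-1}$. Since $2x_0\le e^{x_0}-e^{-x_0}$, induction gives $p_n\le e^{nx_0}\le q^{-n/2}$.

For $\nu\in\N^d$ let $P_\nu(y)=\prod_iP_{\nu_i}(y_i/q)$. We obtain two facts.
\begin{itemize}
\item[(i)] For every $\lambda\in\N^d$, the function $q^{-|\lambda|}y^\lambda$ is a convex combination of the $P_\nu$.
\item[(ii)] If $|\nu|\le N$, the moduli of the coefficients of $P_\nu$ of degree less than $k$ sum to at most $M_0$.
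\end{itemize}

\emph{Step 2.} Let $\E$ be the mean over $Q$ and $\hat\E$ the mean over the training set. Consider the event
\begin{equation}\label{Event}
\big|(\hat\E-\E)(y^\lambda P_\nu)\big|\le\frac{c_0}{2H(1+|\lambda|)}\qquad\text{for all }\lambda\ne0\text{ and all }|\nu|\le N .
\end{equation}
We use Hoeffding's inequality \cite{Hoe}: a mean of $I$ independent variables with values in $[-z,z]$ deviates from its expectation by more than $t$ with probability at most $2\exp(-It^2/(2z^2))$. For $|\lambda|=i$ we may take $z=q^i$. As $i(1+i)^2q^{2i}$ is bounded, the corresponding inequality in \eqref{Event} fails with probability at most $2\exp(-cIi/H^2)$. There are at most $d^{\,i}(d+1)^N\le d^{3Ni}$ such pairs $(\lambda,\nu)$. The assumption on $I$ gives $d^{3N}\exp(-cI/H^2)\le\delta/3$. Hence \eqref{Event} fails with probability at most $2\sum_{i\ge1}(\delta/3)^i\le\delta$. From now on we assume \eqref{Event}.

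\emph{Step 3.} Fix $U\subset\{1,\dots,d\}$ with at most $s$ elements. For a polynomial $p=\sum_\lambda p_\lambda y^\lambda$ define
$$[p]=\sum_{\supp\lambda\subset U,\ |\lambda|<k}\frac{|p_\lambda|}{1+a(\lambda)},\qquad
\Pi p=\sum_{\supp\nu\subset U,\ |\nu|\le N}\ \prod_i(2\nu_i+1)\ \E(pP_\nu)\,P_\nu .$$
Thus $[\cdot]$ is a seminorm, and $\Pi$ is the orthogonal projection onto the polynomials of degree at most $N$ in the variables of $U$. Define $\hat\Pi$ in the same way with $\hat\E$ in place of $\E$. The sum over $\nu$ has at most $\binom{s+N}{N}$ terms, and $\prod_i(2\nu_i+1)\le3^N$. By (ii) and \eqref{Event},
\begin{equation}\label{PiHat}
[\hat\Pi p]\le H\,\hat\E|p|,\qquad (1+|\lambda|)\,[(\hat\Pi-\Pi)y^\lambda]\le c_0/2\quad\text{for }\lambda\neq0 .
\end{equation}
We claim that
\begin{equation}\label{Alias}
(1+a(\lambda))\,[y^\lambda-\Pi y^\lambda]\le q^2\,\mathbf 1_{\{\supp\lambda\not\subset U\}}+c_0/2 .
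\end{equation}
If $|\lambda|>N$, then $[y^\lambda]=0$, and (i) and (ii) give $[\Pi y^\lambda]\le q^{|\lambda|}M_0$. In this case \eqref{Alias} follows from \eqref{NChoice}.

If $|\lambda|\le N$, write $\lambda=\lambda'+\lambda''$ with $\lambda'$ supported in $U$ and $\lambda''$ outside $U$. Then $\Pi y^\lambda=\E(y^{\lambda''})\,y^{\lambda'}$. For $\lambda''=0$ the left side of \eqref{Alias} vanishes. For $\lambda''\ne0$ we have $[y^\lambda]=0$. The mean $\E(y^{\lambda''})$ is zero unless all entries of $\lambda''$ are even, and then
$$\E(y^{\lambda''})=\prod_i\frac{q^{\lambda''_i}}{1+\lambda''_i}\le\frac{q^2}{1+|\lambda''|}.$$
Since $1+a(\lambda)\le(1+a(\lambda'))(1+|\lambda''|)$, this proves \eqref{Alias}.

\emph{Step 4.} Let $j\le m$, and let $U$ be the set of variables occurring in the functions $\partial_jy^\alpha$, $\alpha\in S$. We apply Step 3 to
$$p=\partial_jv_\eta=\sum_{\alpha_j\ge1}\alpha_j\eta_\alpha y^{\alpha-e_j}.$$
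For $\lambda=\alpha-e_j$ we have $\lambda\ne0$ and $1+a(\lambda)=a(\alpha)$. Moreover $\supp\lambda\not\subset U$ implies $\alpha\notin S$. From $[p]\le[p-\hat\Pi p]+[\hat\Pi p]$, \eqref{PiHat} and \eqref{Alias} we get
$$\sum_{\alpha\in S}\frac{\alpha_j}{a(\alpha)}|\eta_\alpha|\le[p]\le\sum_\alpha\frac{\alpha_j}{a(\alpha)}|\eta_\alpha|\big(q^2\mathbf 1_{\{\alpha\notin S\}}+c_0\big)+H\,\hat\E|\partial_jv_\eta| .$$
Multiplying by $w_j$ and summing over $j$ gives \eqref{NSPIneq}.
\end{proof}

The cost functional sees the feedback along curves, not at the initial points. The next lemma allows arbitrary curves, which may depend on the coefficients and on the whole training set.

\begin{lemma}\label{CurveLemma}
There is $c_1\in(0,q_1-q)$, depending only on $q$ and $q_1$, such that the following holds on the event of Proposition \ref{NSP}. Let $x^i:[0,\tau]\to\R^d$ be continuous with $|x^i(t)-y_0^i|_\infty\le c_1/H$. Then for all finitely supported $\theta$ and $\theta^\circ$, with $\eta=\theta-\theta^\circ$,
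\begin{equation}\label{Key}
2c_0|\eta|_w\le|\theta|_w-|\theta^\circ|_w+2\sigma_w(\theta^\circ)+2H\sqrt{\frac m\tau}\;G,\qquad G^2=\frac1I\sum_{i=1}^I\int_0^\tau|B^\top\nabla v_\eta(x^i)|^2dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ attain $\sigma_w(\theta^\circ)$, and set $X=|\eta_S|_w$, $Y=|\eta-\eta_S|_w$ and $Z=H\sqrt{m/\tau}\,G$. By \eqref{Lip}, replacing $y_0^i$ by $x^i(t)$ changes the last term of \eqref{NSPIneq} by at most $Cc_1|\eta|_w$. For $c_1$ small this is at most $c_0|\eta|_w$. Averaging over $t$ and using the Cauchy-Schwarz inequality we find
$$X-q^2Y\le2c_0(X+Y)+Z .$$
The left side equals $\frac{1+q^2}2(X-Y)+4c_0(X+Y)$. Therefore $Y-X\ge2c_0(X+Y)-2Z$. On the other hand, the triangle inequality gives $|\theta|_w\ge|\theta^\circ|_w+Y-X-2\sigma_w(\theta^\circ)$. These two inequalities imply \eqref{Key}.
\end{proof}

\section{Optimality Conditions and Optimization Algorithm for Networks}\label{NetSec}

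The results of Section \ref{GenSec} involve hypotheses on $V$, and they concern minimizers of a non-convex problem. We now describe a class of problems for which both points can be settled. Let $m=d$, $\beta=1$ and $\ell(y)=\frac12|y|^2$. For a power series $p$ let $\|p\|$ be the $\ell_1$ norm of its coefficients. This norm is submultiplicative. We also write $\|v\|_\nabla=\max_j\|\partial_jv\|$. Fix an integer $b\ge2$, set $\mu=(1-q)/40$, and assume the following.
\begin{itemize}
\item[(N)] The field $f$ is polynomial of degree at most $b$, with $f(0)=0$. Each component depends on at most $b$ variables, and each variable occurs in at most $b$ components. Further, $\|f_j\|\le\mu$ and $\sum_i\|\partial_jf_i\|\le\mu$ for all $j$.
\end{itemize}
In this section and in the proof of Theorem \ref{NetTheo}, constants may also depend on $b$.

\begin{rem}
A change of the time scale turns a problem with general $\beta$ into one with $\beta=1$ and drift $\sqrt\beta f$. The bound in (N) therefore asks that control be cheap enough, with a threshold independent of $d$. For example, consider the periodic Allen-Cahn chain
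$$y_j'=y_{j+1}-2y_j+y_{j-1}+y_j-y_j^3+u_j$$
on $(-l,l)^d$. After scaling it satisfies (N) with $b=3$ for every $d$, provided that $3(1+l^2)\sqrt\beta\le\mu$.
\end{rem}

We call two indices adjacent if, for some $i$, both belong to the set formed by $i$ and the indices of the variables of $f_i$. This graph has degree at most $b(b+1)$, so its balls of radius $r$ have at most $(b+1)^{2r}$ elements. No other property of the graph is needed. The next lemma is a version of Al'brekht's expansion \cite{Alb} with bounds independent of $d$.

\begin{lemma}\label{SeriesLemma}
Assume {\rm(N)}. There are polynomials $W_0=\frac12|y|^2,W_1,W_2,\dots$ such that $V=\sum_iW_i$ satisfies {\rm(H)} with $\kappa=2$, and $V\ge\frac9{20}|y|^2$ on $\Ob$. Every monomial of $W_i$ has degree between $2$ and $2+i(b-1)$, and its variables have mutual distance at most $i$. Moreover,
\begin{equation}\label{Tail}
\sum_{i>r}\|W_i\|_\nabla\le\tfrac13(12\mu)^{r+1}\le4\mu\,2^{-r}\qquad\text{for all }r\ge0 .
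\end{equation}
\end{lemma}

\begin{proof}
The operator $\mathcal D=y\cdot\nabla$ multiplies $y^\alpha$ by $|\alpha|$. Define $W_i$, without constant term, by
\begin{equation}\label{Rec}
\mathcal DW_i=f\cdot\nabla W_{i-1}-\frac12\sum_{p=1}^{i-1}\nabla W_p\cdot\nabla W_{i-p},\qquad i\ge1 .
\end{equation}
The assertions on degrees and distances follow by induction. Indeed, $f_j\partial_jy^\alpha$ vanishes unless $\alpha_j>0$, and $\partial_jy^\alpha\,\partial_jy^\nu$ vanishes unless both monomials contain $y_j$.

Let $v=\sum\theta_\alpha y^\alpha$ and $\tilde v$ be polynomials without terms of degree less than two. All monomials of $f\cdot\nabla y^\alpha$ and of $\nabla y^\alpha\cdot\nabla\tilde v$ have degree at least $|\alpha|$, and $\sum_i\|\partial_i\partial_jy^\alpha\|=\alpha_j(|\alpha|-1)$. By the product rule,
$$\|\partial_j\mathcal D^{-1}(f\cdot\nabla v)\|\le\sum_i\|\partial_jf_i\|\,\|\partial_iv\|+\mu\sum_\alpha\frac{\alpha_j(|\alpha|-1)}{|\alpha|}|\theta_\alpha|\le2\mu\|v\|_\nabla .$$
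In $\partial_j\mathcal D^{-1}(\nabla v\cdot\nabla\tilde v)$, the terms in which $\partial_j$ falls on $v$ have total norm at most
$$\|\tilde v\|_\nabla\sum_\alpha\frac{\alpha_j(|\alpha|-1)}{|\alpha|}|\theta_\alpha|\le\|v\|_\nabla\|\tilde v\|_\nabla .$$
By symmetry the remaining terms obey the same bound. Hence
$$\|W_i\|_\nabla\le2\mu\|W_{i-1}\|_\nabla+\sum_{p=1}^{i-1}\|W_p\|_\nabla\|W_{i-p}\|_\nabla,\qquad\|W_0\|_\nabla=1 .$$
The numbers $t_r=\sum_{i=1}^r(12\mu)^{-i}\|W_i\|_\nabla$ thus satisfy $t_0=0$ and $t_r\le\frac16(1+t_{r-1})+t_{r-1}^2$. By induction $t_r\le\frac13$, which gives \eqref{Tail}.

Since the degrees grow linearly, the series for $V$ converges in $C^2(\Ob)$. Summing \eqref{Rec} over $i$ gives $\frac12|\nabla V|^2=\frac12|y|^2+f\cdot\nabla V$, which is the HJB equation. For $y\in\Ob$ and $|\alpha|\ge2$, the inequality of arithmetic and geometric means gives $|y^\alpha|\le\frac12\sum_j\alpha_jy_j^2$. Therefore
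$$|V-W_0|\le\tfrac12\|V-W_0\|_\nabla|y|^2\le\tfrac1{20}|y|^2,$$
and the remaining assertions follow.
\end{proof}

Let $\theta^*$ be the coefficient vector of $V$. Let $S(r)$ be the set of $\alpha\in\A$ of degree at most $(r+1)b$ whose support has diameter at most $r$. This set is $(s,k)$-sparse with
\begin{equation}\label{sk}
s=(b+1)^{2r},\qquad k=(r+1)b .
\end{equation}
By \eqref{Tail}, condition \eqref{ChannelTail} holds with $S_j=S(r)$ and $\varepsilon=2^{-r}$.

If $\|v-W_0\|_\nabla\le4\mu$ and $\nabla v(0)=0$, the closed loop system of $v$ reads $y'=-y+h(y)$ with $h=f-\nabla(v-W_0)$. On $\Ob$ we have $|h(y)|_\infty\le5\mu|y|_\infty\le\frac18|y|_\infty$, and hence
\begin{equation}\label{Decay}
|y(t)|_\infty\le e^{-7t/8}|y(0)|_\infty .
\end{equation}
The same computation gives (R) with $\varrho=3/8$ and $M=2$. Theorem \ref{GenTheo}(b) therefore applies, with $s$, $k$, $\varrho$ and $M$ independent of $d$.

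To obtain an algorithm we restrict the unweighted problem to a compact convex set:
\begin{equation}\label{LearnC}
\min_{\theta\in\mathcal C}\ \J_\infty(\theta)+\gamma|\theta|_1,\qquad\mathcal C=\{\theta\in\R^\Lambda:\ \|v_\theta-W_0\|_\nabla\le4\mu\}.
\end{equation}
By \eqref{Decay} every element of $\mathcal C$ is stabilizing, so that what has to be learned is optimality. Put $\Xi(\theta)=\nabla\J_\infty(\theta)+\gamma\,\partial|\cdot|_1(\theta)$. A point $\theta\in\mathcal C$ is \emph{stationary} if some $\xi\in\Xi(\theta)$ satisfies $\xi\cdot(\vartheta-\theta)\ge0$ for all $\vartheta\in\mathcal C$. We also consider the projected subgradient iteration
\begin{equation}\label{Alg}
\theta^{p+1}=\operatorname{proj}_{\mathcal C}\Big(\theta^p-\frac{\gamma^2}{\#\Lambda}\,\xi^p\Big),\qquad\xi^p\in\Xi(\theta^p),\qquad\theta^1\in\mathcal C .
\end{equation}

\begin{theo}\label{NetTheo}
Assume {\rm(N)}. Let $\varepsilon\in(0,\frac12)$, $\delta\in(0,1)$ and $K_\varepsilon=\exp\big(C\log^2(1/\varepsilon)\big)$ with $C$ sufficiently large. Choose
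$$I\ge K_\varepsilon\log(d/\delta),\qquad\gamma\le1/K_\varepsilon,\qquad\Lambda=\big\{\alpha\in\A:\ |\alpha|\le b\big(1+\lceil\log_2(1/\gamma)\rceil\big)\big\}.$$
Then the following holds with probability at least $1-\delta$. Let $\hat\theta$ be any stationary point of \eqref{LearnC}, or the mean of the first $\lceil\#\Lambda/\gamma^4\rceil$ iterates of \eqref{Alg}. Then
\begin{equation}\label{NetBound}
0\le J(u_{\hat\theta},y_0)-V(y_0)\le\varepsilon\,d\,|y_0|_\infty^2\qquad\text{for every }y_0\in Q .
\end{equation}
This remains true if only the $\lfloor K_\varepsilon d\rfloor$ coefficients of $v_{\hat\theta}-W_0$ of largest modulus are kept.
\end{theo}

\begin{rem}
Since $V\ge\frac9{20}|y|^2$, the bound \eqref{NetBound} is a relative error of order $\varepsilon$ whenever $|y_0|^2$ is comparable to $d|y_0|_\infty^2$. For $\gamma=1/K_\varepsilon$ neither the penalty parameter nor the degree depends on $d$. Then $\#\Lambda$ and the number of iterations are polynomial in $d$, with an exponent of order $\log^2(1/\varepsilon)$.
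\end{rem}

\section{Conclusion}

Under (H) and (R), closed loop training with an $\ell_1$ penalty on monomial coefficients recovers a sparse optimal feedback uniformly from a number of trajectories logarithmic in the dimension. In general fewer do not suffice for this method. For fully actuated sparse networks with cheap control, near optimality per site extends to all stationary points of a constrained version of the problem.

The constants are too large to account numerically for the five trajectories used in \cite{KVW}. Since $K$ is exponential in the degree, the oracle inequality is informative only when polynomial feedback laws approach the optimal cost rapidly. Non-smooth value functions, general control matrices, and stationary points outside the setting of Section \ref{NetSec} are not covered.

\appendix
\section*{Appendix}

We begin with an estimate in the spirit of relaxed dynamic programming \cite{GR}. It shows that cutting off the horizon cannot hide an error made at the beginning of a trajectory.

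\begin{lemma}\label{EnergyLemma}
Assume {\rm(H)}, $T\in[\kappa+1,\infty]$ and $\J_T(\theta)<\infty$. Then the closed loop trajectories $y^i$ of $u_\theta$ satisfy
$$E(\theta):=\frac\beta{2I}\sum_{i=1}^I\int_0^1|u_\theta(y^i)-u^*(y^i)|^2dt\le2\Delta(\theta).$$
\end{lemma}

\begin{proof}
Let $T<\infty$. Write $\varphi(t)=\J_t(\theta)$, and let $E_t$ be the quantity $E(\theta)$ with integration over $(0,t)$. By \eqref{Verif} and $V\le\kappa\ell$,
$$E_t=\varphi(t)-\bar V+\frac1I\sum_iV(y^i(t))\le\varphi(t)+\kappa\varphi'(t)-\bar V .$$
Multiply by $\kappa^{-1}e^{(t-T)/\kappa}$ and integrate over $(0,T)$. The right side becomes $\Delta(\theta)$. Since $E_t$ is nonnegative and nondecreasing, the left side is at least $(1-e^{-1})E_{T-\kappa}\ge\frac12E(\theta)$. The case $T=\infty$ follows by passing to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{OracleTheo}]
We work on the event of Proposition \ref{NSP} and write $L=L(\theta^\circ)$ and $\eta=\hat\theta-\theta^\circ$.

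\emph{Step 1.} Comparing the objective values and using Lemma \ref{EnergyLemma} we get
\begin{equation}\label{Basic}
\tfrac12E(\hat\theta)+\gamma|\hat\theta|_w\le\Delta(\theta^\circ)+\gamma|\theta^\circ|_w .
\end{equation}
In particular $|\hat\theta|_w\le1+|\theta^\circ|_1$. Hence $|\hat\theta|_1$ and $|\theta^\circ|_1$ are at most $\beta L$. By \eqref{Lip}, both closed loop vector fields are bounded by $CL$ in the maximum norm on $Q_1$, and they are $CL$-Lipschitz there. The function $e^\circ=u_{\theta^\circ}-u^*$ is also $CL$-Lipschitz on $Q_1$.

Let $\hat y^i$ and $y^{\circ,i}$ be the training trajectories of $\hat\theta$ and $\theta^\circ$. Set $\tau=c/(HL)\le1$ with $c$ small. On $[0,\tau]$ both trajectories stay within distance $c_1/H$ of $y_0^i$ in the maximum norm, and hence in $Q_1$.

\emph{Step 2.} We estimate $g^i=(u_{\hat\theta}-u_{\theta^\circ})(\hat y^i)$ in the norm $\|\cdot\|_\tau$ of $L^2(0,\tau)$. The curve $\hat y^i$ solves the closed loop equation of $\theta^\circ$ with the additional forcing $Bg^i$. Gronwall's inequality gives
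$$\|\hat y^i-y^{\circ,i}\|_\tau\le\tau e^{CL\tau}\|g^i\|_\tau .$$
Now write
$$g^i=(u_{\hat\theta}-u^*)(\hat y^i)-e^\circ(y^{\circ,i})+\big(e^\circ(y^{\circ,i})-e^\circ(\hat y^i)\big).$$
The last term has norm at most $CL\tau e^{CL\tau}\|g^i\|_\tau$, which is at most $\frac12\|g^i\|_\tau$ for $c$ small. It can be absorbed on the left. Since $B^\top\nabla v_\eta(\hat y^i)=-\beta g^i$, the quantity $G$ of Lemma \ref{CurveLemma} for the curves $\hat y^i$ satisfies
$$G\le2\sqrt{2\beta}\,\Big(\sqrt{E(\hat\theta)}+\sqrt{E(\theta^\circ)}\Big).$$

\emph{Step 3.} By Young's inequality,
$$2H\sqrt{\frac m\tau}\,G\le\frac{E(\hat\theta)+E(\theta^\circ)}{2\gamma}+\frac{32H^2\beta m\gamma}{\tau}.$$
Insert this into \eqref{Key}, and use \eqref{Basic} and $E(\theta^\circ)\le2\Delta(\theta^\circ)$. We obtain
$$2c_0|\eta|_w\le2\sigma_w(\theta^\circ)+\frac{2\Delta(\theta^\circ)}\gamma+CH^3\beta Lm\gamma ,$$
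which implies \eqref{Oracle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{GenTheo}]
\emph{Step 1.} Let $u$ be a polynomial feedback such that on $Q_1$
$$|u(y)-u^*(y)|_\infty\le\varrho|y|_\infty\quad\text{and}\quad|u(y)-u^*(y)|\le\zeta|y|_\infty .$$
Apply (R) up to the first time at which a trajectory starting in $Q$ reaches $\partial Q_1$. It follows that this never happens and that $|y(t)|_\infty\le Me^{-t/M}|y_0|_\infty$. By \eqref{Verif} the cost is finite, and \eqref{Excess} gives
\begin{equation}\label{CostPert}
0\le J(u,y_0)-V(y_0)\le\tfrac14\beta M^3\zeta^2|y_0|_\infty^2\qquad\text{for }y_0\in Q .
\end{equation}

\emph{Step 2.} Let $\theta^\circ=\theta^*_\Lambda$. On $Q_1$ we have $|\nabla y^\alpha|_1\le|\alpha|q_1^{|\alpha|-2}|y|_\infty$, and hence $|u_{\theta^\circ}-u^*|_1\le\zeta_n|y|_\infty$. By \eqref{CostPert} and \eqref{Param}, $\Delta(\theta^\circ)\le\gamma^2$. Also $\gamma\le\varepsilon<1$, because $\beta L(\theta^*)\ge1$.

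We have $L(\theta^\circ)\le L(\theta^*)$ and $\sigma_w(\theta^\circ)\le\sigma_w(\theta^*)$. Since $n\ge k$, we also have $|\theta^\circ-\theta^*|_w\le\sigma_w(\theta^*)$. Theorem \ref{OracleTheo} now gives $|\hat\theta-\theta^*|_w\le C(\sigma_w(\theta^*)+\varepsilon)$. By \eqref{Lip} with $x=0$,
\begin{equation}\label{FeedErr}
\sum_{j=1}^mw_j\big|(u_{\hat\theta}-u^*)_j(y)\big|\le C\beta^{-1}\big(\sigma_w(\theta^*)+\varepsilon\big)|y|_\infty\qquad\text{on }Q_1 .
\end{equation}

\emph{Step 3.} In case (a) we have $\sigma_w(\theta^*)\le\varepsilon$, and \eqref{FeedErr} is the asserted bound. In case (b), for the $j$-th choice of weights,
$$\sigma_w(\theta^*)\le\sum_{\alpha\notin S_j,\ \alpha_j>0}|\theta^*_\alpha|+\frac{\varepsilon\,|\theta^*|_1}{1+|\theta^*|_1}\le2\varepsilon ,$$
and we retain only the $j$-th term of \eqref{FeedErr}. The last assertions follow from Step 1, with $\zeta=C\varepsilon/\beta$ in case (a) and $\zeta=C\sqrt m\,\varepsilon/\beta$ in case (b).
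\end{proof}

\begin{proof}[Proof of Theorem \ref{LowerTheo}]
\emph{Step 1.} Let $k\ge4$, $\beta=1$, $B=e_1$, and
$$f_1=\tfrac12y_1^{k-1},\qquad f_j=-(k-1)y_j\ \ (j\ge2),\qquad\ell=\tfrac12y_1^2-\tfrac18y_1^{2k-2}+(k-1)\sum_{j\ge2}y_j^2 .$$
The function $V=\frac12|y|^2+\frac1{2k}y_1^k$ solves the HJB equation. On $\Ob$ we have $\ell\ge\frac38|y|^2$ and $0\le V\le\frac58|y|^2$, so (H) holds with $\kappa=2$. The optimal feedback is as stated, and the optimal closed loop system is
$$y_1'=-y_1,\qquad y_j'=-(k-1)y_j\quad(j\ge2).$$
Hence (R) holds with $\varrho=1/2$ and $M=2$.

\emph{Step 2.} Let $Y_j=(y_{0,j}^1,\dots,y_{0,j}^I)\in\R^I$ and $A=\lceil5q^{-k/2}\rceil$. We show that with probability tending to one
\begin{equation}\label{Quot}
\max_{j\ge2}|\xi\cdot Y_j|\ge\frac q{8A}|\xi|_1\qquad\text{for all }\xi\in\R^I .
\end{equation}
This is a quotient property of the kind used in \cite{Woj}.

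For large $d$ we can split $\{1,\dots,I\}$ into at most $A$ blocks, each with at most $\frac14\log d$ elements. Take a block $\mathcal I$ and signs $\epsilon\in\{\pm1\}^{\mathcal I}$. Let $z_j=2^{\#\mathcal I}$ if $Y_j$ has the signs $\epsilon$ on $\mathcal I$, and $z_j=0$ otherwise. Then $0\le z_j\le d^{1/4}$, and $z_j$ has expectation $1$. The expectation of $z_jY_j$ equals $\frac q2\epsilon$ on $\mathcal I$ and vanishes elsewhere.

Consider the means over $j=2,\dots,d$ of $z_j$ and of the entries of $z_jY_j$, for all blocks and all signs. There are at most $Ad^{1/4}(I+1)$ of them. By Hoeffding's inequality each deviates from its expectation by more than $q/(4A)$ with probability at most $2\exp(-c\sqrt d/A^2)$. With probability tending to one, none of these deviations occurs.

Given $\xi$, choose a block with $|\xi_{\mathcal I}|_1\ge|\xi|_1/A$, and let $\epsilon$ be the signs of $\xi$ on it. Then
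$$2\max_{j\ge2}|\xi\cdot Y_j|\ge\frac1{d-1}\sum_{j\ge2}z_j\,\xi\cdot Y_j\ge\frac q{2A}|\xi|_1-\frac q{4A}|\xi|_1 ,$$
which is \eqref{Quot}.

\emph{Step 3.} By \eqref{Quot} and the separation theorem, the convex hull of the vectors $\pm Y_j$, $j\ge2$, contains the cube of half-width $q/(8A)$ in $\R^I$. Hence there are numbers $\omega_j$ with
$$\sum_{j\ge2}\omega_jy_{0,j}^i=\tfrac12(y_{0,1}^i)^{k-1}\quad\text{for }i=1,\dots,I,\qquad\sum_{j\ge2}|\omega_j|\le4Aq^{k-2}\le\frac1{8k}.$$
The last inequality holds for $k\ge k_0(q)$.

Let $\theta'$ be the coefficient vector of $\frac12y_1^2+\sum_{j\ge2}\omega_jy_1y_j$. Along an optimal trajectory, $y_1^{k-1}$ and the variables $y_j$ with $j\ge2$ are all multiples of $e^{-(k-1)t}$. Therefore $u_{\theta'}=u^*$ on the whole of each optimal training trajectory, and $\theta'$ generates these trajectories. It follows that $\J_T(\theta')\le\bar V$ and $\Delta(\theta')\le\gamma/(8k)$. Since $\Delta(\hat\theta)\ge0$ by Lemma \ref{EnergyLemma}, every solution satisfies
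$$|\hat\theta|_1\le|\theta'|_1+\frac1{8k}\le\frac12+\frac1{4k}.$$

Consequently $x\mapsto-u_{\hat\theta}(xe_1)$ belongs to the set
$$\mathcal F=\Big\{x\mapsto\sum_{i\ge2}i\,t_ix^{i-1}:\ \sum_{i\ge2}|t_i|\le\frac12+\frac1{4k}\Big\}.$$
This set is compact in $C([-q,q])$, since $iq^{i-1}\to0$. The function $x+\frac12x^{k-1}$ corresponds to $\sum|t_i|=\frac12+\frac1{2k}$. By uniqueness of power series it does not belong to $\mathcal F$. Its distance $\varepsilon_0$ from $\mathcal F$ is positive and depends only on $q$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{NetTheo}]
Let $r\ge1$, take $s$ and $k$ from \eqref{sk}, and work on the corresponding event of Proposition \ref{NSP}. The value of $r$ is fixed at the end.

\emph{Step 1.} Let $r'=\lceil\log_2(1/\gamma)\rceil$, and let $\theta^\circ$ be the coefficient vector of $\sum_{i\le r'}W_i$. For any coefficient vector, $|\theta|_1\le d\,\|v_\theta\|_\nabla$. Lemma \ref{SeriesLemma} therefore gives
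\begin{equation}\label{Comp}
\theta^\circ\in\mathcal C,\qquad\|v_{\theta^\circ}-V\|_\nabla\le\gamma,\qquad|\theta^\circ-\theta^*|_1\le d\gamma,\qquad|\theta^\circ-\theta^\circ_{S(r)}|_1\le d\,2^{-r}.
\end{equation}

\emph{Step 2.} We prove a one point convexity inequality, of the type used in \cite{HMR} for learning linear systems. Let $\theta\in\mathcal C$, with training trajectories $y^i$. By \eqref{Decay} they stay in $Q$. For families of $I$ functions on $(0,\infty)$, let $\langle\cdot,\cdot\rangle$ be the mean over $i$ of the $L^2$ scalar products, and $\|\cdot\|_I$ the associated norm. By \eqref{Excess},
\begin{equation}\label{JQuad}
\J_\infty(\theta)=\bar V+\tfrac12\big\|\nabla(v_\theta-V)(y)\big\|_I^2 .
\end{equation}

Since $iq^{i-1}\le1/(1-q)$, every power series $p$ satisfies $|\nabla p|_1\le\|p\|/(1-q)$ on $Q$. Let $h=f-\nabla(v_\theta-W_0)$. By (N) and the symmetry of Hessians, the absolute row and column sums of $Dh$ are at most $5\mu/(1-q)=1/8$ on $Q$. Those of $\nabla^2(v_\theta-V)$ are at most $8\mu/(1-q)=1/5$. The same bounds then hold for the Euclidean operator norms.

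The derivative $z^i$ of $y^i$ with respect to $\theta$ in a direction $\eta$ solves
$$(z^i)'=-z^i+Dh(y^i)z^i-g^i,\qquad z^i(0)=0,\qquad g^i=\nabla v_\eta(y^i).$$
Hence $\|z\|_I\le\frac87\|g\|_I$. The functions $y^i$ and $z^i$ decay exponentially, uniformly for parameters in a neighborhood of $\mathcal C$. We may thus differentiate \eqref{JQuad} under the integral, and obtain
\begin{equation}\label{Grad}
\nabla\J_\infty(\theta)\cdot\eta=\big\langle\nabla(v_\theta-V)(y),\,g+\tilde g\big\rangle,\qquad\tilde g=\nabla^2(v_\theta-V)(y)\,z,\qquad\|\tilde g\|_I\le\tfrac14\|g\|_I .
\end{equation}

Take $\eta=\theta-\theta^\circ$. Then $\nabla(v_\theta-V)(y)=g+g^\circ$ with $g^\circ=\nabla(v_{\theta^\circ}-V)(y)$. By \eqref{Comp} and \eqref{Decay}, $\|g^\circ\|_I^2\le d\gamma^2$. Therefore
\begin{equation}\label{OnePoint}
\nabla\J_\infty(\theta)\cdot(\theta-\theta^\circ)\ge\tfrac34\|g\|_I^2-\tfrac54\|g\|_I\|g^\circ\|_I\ge\tfrac12\|g\|_I^2-2d\gamma^2 .
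\end{equation}

\emph{Step 3.} The trajectories have speed at most $2$ in the maximum norm. Lemma \ref{CurveLemma} applies to them with $\tau=c_1/(2H)$ and $G\le\|g\|_I$. With \eqref{Comp} and Young's inequality it gives
$$\gamma\big(|\theta|_1-|\theta^\circ|_1\big)\ge2c_0\gamma|\theta-\theta^\circ|_1-2\gamma d\,2^{-r}-\tfrac12\|g\|_I^2-\frac{2H^2d\gamma^2}\tau .$$
We add this to \eqref{OnePoint} and use the convexity of $|\cdot|_1$. For all $\theta\in\mathcal C$ and $\xi\in\Xi(\theta)$ we find
\begin{equation}\label{Sharp}
2c_0|\theta-\theta^\circ|_1\le\frac1\gamma\,\xi\cdot(\theta-\theta^\circ)+Cd\big(2^{-r}+K\gamma\big).
\end{equation}
At a stationary point the first term on the right is nonpositive for a suitable $\xi$.

For the iteration \eqref{Alg}, apply \eqref{Grad} with $\eta$ a canonical vector. Together with \eqref{Decay} and \eqref{Lip} this shows that each partial derivative of $\J_\infty$ is bounded by $C\sqrt d$ on $\mathcal C$. Hence $|\xi^p|^2\le Cd\,\#\Lambda$. Also $|\theta^1-\theta^\circ|^2\le|\theta^1-\theta^\circ|_\infty|\theta^1-\theta^\circ|_1\le d$. Let $t=\gamma^2/\#\Lambda$ be the step size. Since the projection is nonexpansive,
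$$2t\,\xi^p\cdot(\theta^p-\theta^\circ)\le|\theta^p-\theta^\circ|^2-|\theta^{p+1}-\theta^\circ|^2+t^2|\xi^p|^2 .$$
Summing over $p\le\lceil\#\Lambda/\gamma^4\rceil$, we see that the mean of $\xi^p\cdot(\theta^p-\theta^\circ)$ is at most $Cd\gamma^2$. Now average \eqref{Sharp} over the iterates.

In both cases we arrive at $\hat\theta\in\mathcal C$ and, by \eqref{Comp},
\begin{equation}\label{Final}
|\hat\theta-\theta^*|_1\le Cd\big(2^{-r}+K\gamma\big).
\end{equation}

\emph{Step 4.} The set $S(r)$ contains the support of $W_0$ and has at most $d\binom{s+k}{k}\le Kd$ elements. Keep the $\lfloor K_\varepsilon d\rfloor$ largest coefficients of $v_{\hat\theta}-W_0$, where $K_\varepsilon\ge K$. The resulting vector lies in $\mathcal C$. Its $\ell_1$ distance from $\hat\theta$ is at most
$$|\hat\theta-\hat\theta_{S(r)}|_1\le|\hat\theta-\theta^\circ|_1+d\,2^{-r}.$$
Hence it also satisfies \eqref{Final}, with a larger constant.

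Finally, for $\theta\in\mathcal C$ and $y\in Q$, estimate \eqref{Lip} gives
$$|\nabla(v_\theta-V)(y)|^2\le|\nabla(v_\theta-V)(y)|_\infty\,|\nabla(v_\theta-V)(y)|_1\le C|\theta-\theta^*|_1|y|_\infty^2 .$$
By \eqref{Excess}, \eqref{Decay} and \eqref{Final}, the excess cost from $y_0\in Q$ is at most $C_1d(2^{-r}+K\gamma)|y_0|_\infty^2$, with $C_1\ge1$ independent of $r$. Choose $r=\lceil\log_2(2C_1/\varepsilon)\rceil$. By \eqref{sk}, $K\le\exp(Cr^2)$. We can therefore take $K_\varepsilon\ge2C_1K/\varepsilon$ of the stated form, and \eqref{NetBound} follows.
\end{proof}

\end{document}
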